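# How Much Learning-Rate Decay Does AdamE Need? Sharp Exponents under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamE replaces the constant decay rates of Adam by $\alpha_t=t/(1+t^2)$ and $1-\alpha_t$. It is specified with a constant learning rate but analyzed with a decreasing one. We ask how much decay it needs, for learning rates $\lambda t^{-\gamma}$ with $0\le\gamma\le1/2$ and additive gradient noise. Suppose the noise coordinates have tail indices $p_i\in(1,2)$. We prove that AdamE finds stationary points of every smooth dissipative objective if and only if
$$\gamma>\frac12-\frac{p_{\min}-1}{p_{\min}(p_{\max}-1)}.$$
A constant learning rate therefore suffices exactly when $p_{\max}+2/p_{\min}<3$, and making one coordinate's noise lighter can destroy convergence. On strongly convex objectives, the best convergence exponent over all nondegenerate integrable noise laws is $(1+2\gamma)^2/16$. For AdamE as specified, this is the rate $T^{-1/16}$, attained at tail index $4/3$.

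## 1 Introduction

Adam (Kingma & Ba, 2014) divides a moving average of gradients by the square root of a moving average of their squares. The paper *Adaptive Exponential Decay Rates for Adam* proposes AdamE, in which both averages have time-dependent rates. Its second moment is close to the uniform average in AdamNC (Reddi et al., 2018). The pseudo-code of AdamE keeps the learning rate constant, whereas its nonconvex theorem assumes the rate $\lambda/\sqrt t$. This leaves open how far the new decay rates can replace a learning-rate schedule.

Dereich et al. (2024) show that Adam with non-vanishing learning rates fails to converge on a quadratic problem with bounded data. For heavy-tailed noise, Liu (2026) studies AdaGrad, and Pang (2026), Oowada & Iiduka (2026) and arXiv:2612.33258 study Adam. These works give worst-case results over classes defined by one moment exponent. Our results hold for each fixed noise law, and our threshold comes from the interaction of different tail indices. To our knowledge, neither the threshold nor the optimal exponent was known. Our contributions are as follows:

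- **Reduction to fixed step sizes**: We show that the second moment of AdamE has the order determined by the noise alone, assuming only that the noise has a mean.

- **The optimal exponent in the convex case**: We bound the last iterate for unequal tail indices (Theorem 4.1), and show that no nondegenerate noise law gives an exponent above $(1+2\gamma)^2/16$ (Theorem 4.2).

- **The critical decay in the nonconvex case**: We give a necessary and sufficient condition on $\gamma$, including the boundary case (Theorem 5.1).

## 2 Motivation

This section is heuristic, and no proof relies on it. Take the test function $(x-1)^2+2$ of the AdamE paper and add gradient noise of tail index $p\in(1,2)$. The first $T$ squared gradients sum to about $T^{2/p}$. Near time $T$, AdamE should therefore resemble SGD with step size $1/N$, where $N=T^{\gamma+1/p-1/2}$. This step size vanishes even when $\gamma=0$.

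SGD with this step size fluctuates on the scale $N^{1/p-1}$; see Blanchet et al. (2024) for limit theorems at that scale. A heavier tail thus gives a smaller step but poorer averaging. For $\gamma=0$, the resulting exponent $(1/p-1/2)(1-1/p)$ peaks at $p=4/3$.

A nonconvex objective adds a second time scale. Coordinate $i$ needs about $N_i$ steps to relax, and noise throws it into another well about once every $N_i^{p_i}$ steps (Imkeller & Pavlyukevich, 2006; Şimşekli et al., 2019). With a common index, relaxation always finishes first. With unequal indices, the lightest-tailed coordinate has the largest step size. It may change wells before the heaviest-tailed coordinate has responded to the previous change.

## 3 Algorithm

### 3.1 Details of AdamE and assumptions

---

**Algorithm 1** AdamE with learning rate $\lambda t^{-\gamma}$

---

**Input:** $\theta_0\in\mathbb R^d$, $\lambda>0$, $\varepsilon>0$, $\gamma\in[0,1/2]$, $m_0=v_0=0$.

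**for** $t=1,2,\dots$ **do** (coordinatewise, with $\alpha_t=t/(1+t^2)$)

- $h_t=\nabla f(\theta_{t-1})$ and $g_t=h_t+\xi_t$
- $m_t=\alpha_tm_{t-1}+(1-\alpha_t)g_t$
- $v_t=(1-\alpha_t)v_{t-1}+\alpha_tg_t^2$
- $\theta_t=\theta_{t-1}-\lambda t^{-\gamma}m_t/(\sqrt{v_t}+\varepsilon)$

---

The original algorithm is the case $\gamma=0$. Assumption 1 holds throughout, and the other two hold where stated.

**Assumption 1**: The gradient of $f$ is $L$-Lipschitz, and $f$ is bounded below. We normalize $\inf f=0$. The vectors $\xi_t$ are i.i.d., integrable and centered, and no coordinate is almost surely zero. Their coordinates may be dependent.

**Assumption 2** (power tails): There are $p_i\in(1,2)$ and $c,C>0$ such that $cx^{-p_i}\le\mathbb P(\pm\xi_{1,i}>x)\le Cx^{-p_i}$ for $x\ge1$ and both signs. We put
$$q_i=\gamma+1/p_i-1/2\in(0,1).$$

**Assumption 3** (dissipativity): For some stationary point $\theta^*$, some $\mu>0$ and $b\ge0$, and all $\theta$,
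$$\langle\nabla f(\theta),\theta-\theta^*\rangle\ge\mu|\theta-\theta^*|^2-b.$$

Strongly convex functions satisfy Assumption 3 with $b=0$. Every smooth Lipschitz loss with an $\ell_2$ penalty satisfies it with some $b$.

We write $X_T=O_P(Y_T)$ if $X_T/Y_T$ is tight, and $X_T\asymp_PY_T$ if both ratios are tight. We write $X_T=o_P(Y_T)$ if $X_T/Y_T\to0$ in probability. "W.h.p." means with probability tending to one. Constants $C$ do not depend on time, and $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$.

Define, coordinatewise,
$$D_t=\sqrt{v_t}+\varepsilon,\qquad N_t=t^\gamma D_t/\lambda,\qquad r_t=m_t-g_t,$$
$$S_t=\sum_{k\le t}g_k^2,\qquad Q_t=\sum_{k\le t}\xi_k^2,\qquad \bar D_t=1+\sqrt{Q_t/t}.$$
We identify $N_t$ with a diagonal matrix. For an integer interval $I$, let $\Omega_i(I)$ be the maximum of $|\sum_{t\in J}\xi_{t,i}|$ over subintervals $J\subseteq I$.

The coefficient of $g_k^2$ in $tv_t$ equals
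$$\frac{k^2}{1+k^2}\prod_{j=k+1}^t\Big(1+\frac1{(j-1)(j^2+1)}\Big)\in[1/2,2].$$
Also $|m_t|\le\max_{k\le t}|g_k|$ and $r_t=\alpha_t(m_{t-1}-g_t)$. Hence, in each coordinate,
$$\frac{S_t}{2t}\le v_t\le\frac{2S_t}t,\qquad D_t\ge(1-\alpha_t)D_{t-1},\qquad |r_t|\le\frac{3D_t}{\sqrt t},\qquad|\theta_t-\theta_{t-1}|\le C\sqrt t.\tag{1}$$

Let $\pi_0>0$ be the smallest of the probabilities $\mathbb P(\pm\xi_{1,i}\ge0)$. Treating $|h|\le x$ and $|h|>x$ separately gives
$$\mathbb P(|h+\xi_{1,i}|>x)\ge\pi_0\,\mathbb P(|\xi_{1,i}|>2x)\qquad(h\in\mathbb R,\ x\ge0).\tag{2}$$

### 3.2 Size of the second moment

**Lemma 3.1**: Let $G_T=\max_{t\le T}|h_t|$. Then $G_T=O_P(\sqrt T)$, and for every $i$,
$$D_{T,i}\asymp_P\bar D_{T,i},\qquad\sum_{t\le T}h_{t,i}^2=O_P(T\bar D_{T,i}).$$

*Proof of Lemma 3.1.* We use a descent inequality with a predictable substitute for the denominator, as in Ward et al. (2019). Coordinate indices are suppressed. Smoothness and (1) give
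$$f(\theta_t)-f(\theta_{t-1})\le\lambda t^{-\gamma}\sum_i\Big(-\frac{h_t^2}{D_t}+\frac{2|h_t\xi_t|}{D_{t-1}}+\frac{3|h_t|}{\sqrt t}+\frac{L\lambda g_t^2}{D_t^2}+C\Big).\tag{3}$$

Put $K=8L\lambda$. If $D_t>K$ and $|g_t|\le2|h_t|$, the fourth term is at most $h_t^2/(2D_t)$. Otherwise $D_t\le K$ or $|g_t|\le2|\xi_t|$. By (1), the fourth term is then at most
$$z_t=Cg_t^2\mathbf 1\{S_t\le2K^2t\}+Ct\,\frac{\xi_t^2}{\xi_t^2+4S_{t-1}},$$
where $0/0=0$. The first part of $z_t$ sums to at most $CT$ over $t\le T$.

For the second part, let $\varphi(u)=\mathbb Ee^{-u\xi_1^2}$. By (2),
$$\mathbb E[e^{-4ug_k^2}\mid\mathcal F_{k-1}]\le1-\pi_0(1-\varphi(u)).$$
Thus for $t\ge2$,
$$\mathbb E\frac{\xi_t^2}{\xi_t^2+4S_{t-1}}=\int_0^\infty-\varphi'(u)\,\mathbb Ee^{-4uS_{t-1}}du\le\int_0^\infty-\varphi'(u)e^{-\pi_0(t-1)(1-\varphi(u))}du\le\frac1{\pi_0(t-1)}.$$
So $\mathbb E\sum_{t\le T}z_t\le CT$. Summing over dyadic blocks gives $\mathbb E\sum_{t\le T}t^{-\gamma}z_t\le CT^{1-\gamma}$.

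Let $X_T=G_T^2+\sum_i\sum_{t\le T}t^{-\gamma}h_t^2/D_t$. By (1), it is bounded for each fixed $T$. Since $1/D_t-1/D_{t-1}\le\alpha_t/\varepsilon$, the total variation of $1/D_t$ up to time $T$ is at most $C(1+\log T)$. Cauchy–Schwarz then yields
$$\sum_{t\le T}t^{-\gamma}|h_t|\Big(\frac1{D_{t-1}}+\frac1{\sqrt t}\Big)\le C\sqrt{T^{1-\gamma}X_T}.$$

Sum (3) up to each time $t\le T$, and use $|\nabla f|^2\le2Lf$. Since $\xi_t$ is integrable and independent of $h_t/D_{t-1}$,
$$\mathbb EX_T\le CT^{1-\gamma}+C\sqrt{T^{1-\gamma}\,\mathbb EX_T}.$$
Therefore $\mathbb EX_T\le CT^{1-\gamma}$, which bounds $G_T$.

Another dyadic summation gives $\mathbb E\sum_{t\le T}h_t^2/(\sqrt tD_t)\le C\sqrt T$. By (1), $\sqrt tD_t\le2\sqrt TD_T$, so $\sum_{t\le T}h_t^2=O_P(TD_T)$. Minkowski's inequality now gives
$$\big|\sqrt{S_T/T}-\sqrt{Q_T/T}\big|=O_P(\sqrt{D_T}).$$
Together with (1) and $D_T\ge\varepsilon$, this proves the remaining claims. ∎

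Under Assumption 2, integrating the tail bound gives, for $B\ge1$,
$$\mathbb E[|\xi_{1,i}|;|\xi_{1,i}|>B]\le CB^{1-p_i},\qquad\mathbb E[\xi_{1,i}^2;|\xi_{1,i}|\le B]\le CB^{2-p_i}.\tag{4}$$
It follows that $Q_{n,i}\asymp_Pn^{2/p_i}$: the largest summand gives the lower bound, and truncation at a large multiple of $n^{1/p_i}$ gives the upper bound. We obtain
$$N_{T,i}\asymp_PT^{q_i},\qquad\mathbb E\,\Omega_i(I)\le C|I|^{1/p_i}.\tag{5}$$
The first statement uses Lemma 3.1. For the second, split the noise at $B=|I|^{1/p_i}$ and center both parts. Apply Doob's inequality to the bounded part and the triangle inequality to the other.

### 3.3 Why AdamE behaves like SGD on short windows

A *window* is an integer interval $W=(s,T]$ of deterministic length $n=T-s=o(T)$. We write $N=N_s$, with entries $N_i$ and smallest entry $N_{\min}$. This matrix is independent of the noise in $W$. For $t\in W$, the update is exactly
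$$N(\theta_t-\theta_{t-1})=-R_th_t-w_t,\qquad R_t=NN_t^{-1},\qquad w_t=R_t(\xi_t+r_t).\tag{6}$$
Put $\delta_T=\sum_{t\in W}\|R_t-R_{t-1}\|$. Since $R_s=\mathrm{Id}$, we have $\|R_t-\mathrm{Id}\|\le\delta_T$.

**Lemma 3.2**: Suppose that
$$\chi_T:=\frac nT+\sum_i\frac{\sum_{t\in W}h_{t,i}^2}{T+Q_{T,i}}\to0\quad\text{in probability}.$$
Then $\delta_T=O_P(\sqrt{\chi_T})$. Moreover, w.h.p., for all $i$ and all intervals $I\subseteq W$,
$$\Big|\sum_{t\in I}(w_{t,i}-\xi_{t,i})\Big|\le1+\delta_T\Omega_i(I).\tag{7}$$
Under Assumption 2, the hypothesis holds for every window.

*Proof of Lemma 3.2.* Fix a coordinate. Exchangeability gives $\mathbb E[(Q_T-Q_s)/(T+Q_T)]\le n/T$. With Lemma 3.1, this implies $TD_s^2\asymp_PT+Q_T$. Since $v_T\le v_s+s^{-1}\sum_{t\in W}g_t^2$, we get
$$D_T/D_s\le1+O_P(\sqrt{\chi_T}).$$
By (1), the decreases of $\log N_t$ on $W$ total at most $Cn/T$. Its total variation is therefore $O_P(\sqrt{\chi_T})$, and so is $\delta_T$.

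Write $R_t-1$ as the sum of its increments and exchange the order of summation. This gives $|\sum_{t\in I}(R_t-1)\xi_t|\le\delta_T\Omega(I)$.

For the momentum term, use the identity
$$r_t=\frac{\alpha_t}{1-\alpha_t}(m_{t-1}-m_t).$$
The coefficients are decreasing and at most $2/t$. Summation by parts gives
$$\max_{I\subseteq W}\Big|\sum_{t\in I}r_t\Big|\le\frac CT\Big(G_T+\max_{t\le T}|\xi_t|\Big)=o_P(1).\tag{8}$$
This estimate needs only Assumption 1. Inserting $R_t$ increases the bound by a factor of at most $1+\delta_T$, which proves (7).

Finally, Lemma 3.1 gives $\chi_T=n/T+O_P(\sum_i1/\bar D_{T,i})$. This tends to zero under Assumption 2. ∎

## 4 Convergence Analysis for Convex Case

The entries of $N$ may differ by powers of $T$, and the noise has no second moment. We therefore need a bound on the impulse response whose sum over time does not depend on $N$. The next lemma provides one for time-varying systems. It is in the spirit of the comparison of gains for time-invariant systems by Boyd & Doyle (1987).

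**Lemma 4.1**: Suppose $\|M_t\|\le L$ and $\langle M_tx,x\rangle\ge\mu|x|^2$ for all $t$ and $x$. Let $N$ be diagonal with entries at least $\max(1,2L^2/\mu)$. Every solution of $N(e_{t+1}-e_t)=-M_te_t$ satisfies
$$|e_t|\le\Phi(t)\,|Ne_0|,\qquad\Phi(t)=C\sum_jN_j^{-1}\exp(-ct/N_j),$$
where $c=\mu/4$ and $C$ depends only on $d,\mu,L$. In particular, $\sum_t\Phi(t)$ is bounded uniformly in $N$.

*Proof of Lemma 4.1.* Order the entries as $N_1\le\dots\le N_d$ and normalize $|Ne_0|=1$. Define
$$P_k(t)^2=\sum_{i>k}e_{t,i}^2,\qquad U_k(t)^2=\sum_i\min(N_i/N_k,1)\,e_{t,i}^2.$$
Then $P_k\le P_{k-1}\le U_k\le|e_t|=P_0$ and $P_d=0$. Expanding the square gives
$$N_k\big(U_k(t+1)^2-U_k(t)^2\big)\le-2\mu|e_t|^2+2L|e_t|P_k+\frac{L^2}{N_1}|e_t|^2\le-\mu|e_t|^2+\frac{2L^2}\mu P_k^2.$$
Concavity of the square root yields
$$N_k\big(U_k(t+1)-U_k(t)\big)\le-2c|e_t|+CP_k(t).\tag{9}$$
This is trivial when $e_t=0$.

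**Bound for the sum of $|e_t|$.** Let $\ell(t)=1+\sum_{u<t}|e_u|$. The recursion gives $|Ne_t|\le C\ell(t)$, so $P_{k-1}(t)\le C\ell(t)/N_k$. We show by induction that $\ell(\lceil N_k\rceil)\le C$. For $k=1$, this is Gronwall's inequality.

Suppose it holds for $k$. Then some $t_k<\lceil N_k\rceil$ has $|e_{t_k}|\le C/N_k$, and so
$$U_k(t_k)^2\le|Ne_{t_k}|\,|e_{t_k}|/N_k\le C/N_k^2.\tag{10}$$
Summing (9) from $t_k$ gives $\ell(t)\le C+C\sum_{u<t}P_k(u)$. For $k<d$, Gronwall's inequality gives $\ell(t)\le C\exp(Ct/N_{k+1})$, which completes the induction. For $k=d$, we get $\sup_t\ell(t)\le C$. Hence $P_{k-1}(t)\le C/N_k$ for all $t$ and $k$.

**Pointwise bound.** We prove by downward induction on $k$ that
$$P_{k-1}(t)\le C\sum_{j\ge k}N_j^{-1}\exp(-ct/N_j).$$
For $t\le\lceil N_k\rceil$, this follows from the preceding bound. For larger $t$, (9) and (10) give
$$P_{k-1}(t)\le U_k(t)\le\frac C{N_k}\exp\Big(-\frac{2ct}{N_k}\Big)+\frac C{N_k}\sum_{u<t}\exp\Big(-\frac{2c(t-u)}{N_k}\Big)P_k(u).$$
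Insert the induction hypothesis for $P_k$. For $j>k$,
$$\frac1{N_k}\sum_{u<t}\exp\Big(-\frac{2c(t-u)}{N_k}-\frac{cu}{N_j}\Big)\le C\exp\Big(-\frac{ct}{N_j}\Big),$$
which completes the step. The case $k=1$ is the lemma. ∎

**Theorem 4.1**: Under Assumptions 1–3,
$$|\theta_T-\theta^*|=O_P\big(\sqrt b+T^{-\rho}\big),\qquad\rho=\min_i\Big(\gamma+\frac1{p_i}-\frac12\Big)\Big(1-\frac1{p_i}\Big).$$

On strongly convex objectives, AdamE therefore needs no learning-rate decay for any choice of indices. For $b>0$, the theorem says that the iterates are tight.

*Proof of Theorem 4.1.* Take $\theta^*=0$ and a window of length $n=\lceil T^\nu\rceil$, where $\max_iq_i<\nu<1$. By (5) and Lemma 3.2, w.h.p. (7) holds, $\delta_T\le\mu/(2L)\le1/2$, and $N_{\min}$ exceeds any given constant. We work on this event.

The vector $F=R_th_t$ and the point $x=\theta_{t-1}$ satisfy
$$|F|\le2L|x|,\qquad\langle F,x\rangle\ge\tfrac\mu2|x|^2-b.$$
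If $|x|^2>4b/\mu$, write $F/|x|=\sigma\hat x+z$, where $\hat x=x/|x|$ and $z\perp\hat x$. Set $M_t=\sigma\,\mathrm{Id}+z\hat x^\top-\hat xz^\top$, so that $M_tx=F$. If $|x|^2\le4b/\mu$, set $M_t=\mu\,\mathrm{Id}$. In both cases,
$$R_th_t=M_t\theta_{t-1}+u_t,\qquad|u_t|\le C\sqrt b,$$
and $M_t$ satisfies the hypotheses of Lemma 4.1 with constants $\mu/4$ and $2L$.

Define $y_s=0$ and $N(y_t-y_{t-1})=-y_{t-1}-w_t$. By (6), the difference $e_t=\theta_t-y_t$ satisfies
$$N(e_t-e_{t-1})=-M_te_{t-1}+(\mathrm{Id}-M_t)y_{t-1}-u_t.$$
Apply superposition and Lemma 4.1 to the realized matrices $M_t$:
$$|\theta_T|\le\Phi(n)|N\theta_s|+C\sqrt b+|y_T|+C\sum_{t\in W}\Phi(T-t)|y_{t-1}|.\tag{11}$$
By (1), (5) and the choice of $\nu$, the first term is $o_P(T^{-k})$ for every $k$.

Summation by parts and (7) give $|y_{t,i}|\le Y_{t,i}$, where
$$Y_{t,i}=N_i^{-2}\sum_{j\ge1}(1-1/N_i)^{j-1}\Big(1+2\Omega_i\big((t-j,t]\cap W\big)\Big).$$
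On the $\mathcal F_s$-measurable event $N_{\min}\ge1$, (5) gives $\mathbb E[Y_{t,i}\mid\mathcal F_s]\le CN_i^{1/p_i-1}$. The weights $\Phi$ are $\mathcal F_s$-measurable and have bounded sum. By the conditional Markov inequality, the last two terms of (11) are $O_P(\sum_iN_i^{1/p_i-1})=O_P(T^{-\rho})$. ∎

The converse needs neither convexity nor regular tails. For an arbitrary noise law, define
$$a_i=\sup\{x:\mathbb P(Q_{n,i}\ge n^{1+2x})\to1\},\qquad a=\min_ia_i.$$
The law of large numbers and the bound $Q_{n,i}\le(\sum_{t\le n}|\xi_{t,i}|)^2$ give $a_i\in[0,1/2]$. A coordinate of finite variance has $a_i=0$. Under Assumption 2, $a_i=1/p_i-1/2$.

**Theorem 4.2**: Under Assumption 1, suppose $|\theta_T-\theta^*|=O_P(T^{-\rho})$ for a stationary point $\theta^*$, which may be random. Then
$$\rho\le(a+\gamma)\Big(\frac12-a\Big)\le\frac{(1+2\gamma)^2}{16}.$$

For strongly convex $f$, the exponent in Theorem 4.1 is therefore exact when all indices agree. If $\gamma<1/2$, the common index $p=4/(3-2\gamma)$ attains the universal bound. Finite-variance noise allows at most the strictly smaller exponent $\gamma/2$. If $\gamma=1/2$, the universal bound is approached as $p\uparrow2$.

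*Proof of Theorem 4.2.* The second inequality is the AM–GM inequality. For the first, put $q=a+\gamma$, fix $i$ with $a_i=a$, and suppose that $\rho>q(1/2-a)$.

First let $q=0$. The update rule, Lemma 3.1 and (8) give
$$|\xi_{T,i}|\le N_{T,i}|\theta_T-\theta_{T-1}|+|h_T|+|r_T|=O_P(T^{-\rho}\bar D_{T-1,i})+o_P(1).$$
Since $a_i=0$, the event $\bar D_{T-1,i}\le T^{\rho/2}$ has probability bounded below along a subsequence. It is independent of $\xi_{T,i}$. This forces $\xi_{1,i}=0$ almost surely, a contradiction.

Now let $q>0$. After decreasing $\rho$, we may assume $\rho<q$. Fix $0<\eta<(q-\rho)/2$ and a window of length $n=\lceil T^{q-2\eta}\rceil$. By Lemma 3.1, w.h.p. $N_{\min}\ge T^{q-\eta}$, and then
$$n/N_{\min}\le2T^{-\eta},\qquad1/N_{\min}\le T^{-\rho}.$$

**Lemma 3.2 applies.** By (1), for $t\in W$ and large $T$,
$$|\theta_t-\theta_{t-1}|\le2(|h_t|+|\xi_t|+|r_t|)/N_{\min}.$$
We have $|\nabla f(\theta_s)|=O_P(T^{-\rho})$ and $\sum_{t\in W}|\xi_t|=O_P(n)$. With (8) and Gronwall's inequality, these give
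$$\Theta:=\max_{t\in W}|\theta_t-\theta_s|=o_P(1).$$
Thus $\max_{t\in W}|h_t|=o_P(1)$ and $\chi_T=O_P(n/T)$. Since $q\le1$, Lemma 3.2 gives $\delta_T=O_P(T^{-\eta})$.

**The noise sum is small.** Put $Z_t=N^{-1}\sum_{s<j\le t}\xi_j$ and $X=\max_{t\in W}|Z_t|$, so that $X=O_P(1)$. By (6) and (7), w.h.p.,
$$\max_{t\in W}|\theta_t-\theta_s+Z_t|\le CT^{-\eta}\big(|\nabla f(\theta_s)|+\Theta\big)+C\delta_TX+CT^{-\rho}.$$
This first gives $\Theta\le2X+O_P(T^{-\rho})$. Since $|\theta_T-\theta_s|=O_P(T^{-\rho})$, it then gives
$$|Z_T|\le O_P(T^{-\rho})+O_P(T^{-\eta})\,X.\tag{12}$$

Montgomery-Smith (1993) proved that partial sums $\Sigma_k$ of i.i.d. random vectors satisfy
$$\mathbb P\Big(\max_{k\le n}|\Sigma_k|>x\Big)\le C\,\mathbb P(|\Sigma_n|>x/C)$$
with a universal constant $C$. Applied conditionally on $\mathcal F_s$, this shows that $|Z_T|=O_P(T^{-u})$ implies $X=O_P(T^{-u})$. Alternating this implication with (12) finitely many times yields $|Z_T|=O_P(T^{-\rho})$.

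By the definition of $a_i$ and Lemma 3.1, the event $N_i\le T^{q+2\eta}$ has probability bounded below along a subsequence. It is independent of the noise in $W$. Along that subsequence,
$$B^{-1}\sum_{t\in W}\xi_{t,i}\to0\quad\text{in probability},\qquad B=T^{q-\rho+3\eta}.\tag{13}$$

**The sum of squares is small.** This step is the classical degenerate convergence argument. Let $\psi$ be the characteristic function of $\xi_{1,i}$. By (13), $|\psi(u/B)|^{2n}\to1$ uniformly for $u\in[0,1]$, so $n(1-|\psi(u/B)|^2)\to0$ uniformly. Integrate over $u$ and use $1-\sin x/x\ge c\min(1,x^2)$ to get
$$n\,\mathbb E\min\big(1,(\xi_{1,i}-\xi_{2,i})^2/B^2\big)\to0.$$
By (2), the same holds with $\xi_{1,i}$ in place of the difference. Hence $Q_{n,i}=o_P(B^2)$ along the subsequence.

On the other hand, $Q_{n,i}\ge n^{1+2a-2\eta}$ w.h.p. Comparing exponents,
$$(q-2\eta)(1/2+a-\eta)\le q-\rho+3\eta.$$
Letting $\eta\downarrow0$ gives $\rho\le q(1/2-a)$, a contradiction. ∎

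## 5 Convergence Analysis for Nonconvex Case

We say that AdamE *finds stationary points* of $f$ if the gradient at a uniformly chosen iterate tends to zero in probability. That is,
$$\frac1T\sum_{t\le T}\mathbb P(|h_t|>x)\to0\qquad\text{for every }x>0.$$

**Theorem 5.1**: Fix any noise law satisfying Assumptions 1 and 2, any $\theta_0$, any $\lambda,\varepsilon>0$, and $\gamma\in[0,1/2]$. Let
$$\gamma^*=\frac12-\frac{p_{\min}-1}{p_{\min}(p_{\max}-1)}.$$

(a) If $\gamma>\gamma^*$, AdamE finds stationary points of every $f$ satisfying Assumptions 1 and 3.

(b) If $\gamma\le\gamma^*$, then $p_{\min}<p_{\max}$. Label the coordinates so that $p_1=p_{\max}$ and $p_2=p_{\min}$. The objective
$$f(x)=\tfrac12|x|^2-8\log\cosh x_1-\tanh x_1\tanh x_2\tag{14}$$
satisfies Assumptions 1 and 3, up to an additive constant, and
$$\liminf_{T\to\infty}\mathbb P\big(|\nabla f(\theta_T)|\ge1/4\big)>0.$$

For $\gamma=0$, the condition in (a) is $p_{\max}+2/p_{\min}<3$.

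*Proof of Theorem 5.1.* Since $p_iq_i=1-p_i(1/2-\gamma)$, we have
$$\gamma>\gamma^*\iff q_{\max}<\min_ip_iq_i.\tag{15}$$

**Part (a).** Choose $\nu$ strictly between $q_{\max}$ and $\min_ip_iq_i$, so that $\nu<1$. Take a window of length $n=\lceil T^\nu\rceil$, and put
$$\Lambda=nT^{-q_{\max}}\to\infty,\qquad A_{t,i}=N_i^{-1}\sum_{s<j\le t}h_{j,i}^2,\qquad A=\sum_iA_{T,i}.$$
W.h.p. $\delta_T\le1/2$. Sum the smoothness inequality along (6), and remove $R_t$ from the noise term by summation by parts. This gives
$$\frac A2\le f(\theta_s)+\sum_i\Big(\frac2{N_i}\sum_{t\in W}|h_{t,i}r_{t,i}|+\frac C{N_i^2}\sum_{t\in W}(h_{t,i}^2+\xi_{t,i}^2+r_{t,i}^2)+\frac2{N_i}\max_{t\in W}\Big|\sum_{s<j\le t}h_{j,i}\xi_{j,i}\Big|\Big).\tag{16}$$
By Theorem 4.1, $f(\theta_s)=O_P(1)$. We show that each other term on the right is $o_P(A+\Lambda)$.

**Bound for the momentum term.** By (1) and (5),
$$N_i^{-1}\sum_{t\in W}r_{t,i}^2=O_P\big(nT^{2/p_i-2-q_i}\big)=O_P\big(\Lambda T^{1/p_i+1/p_{\min}-2}\big)=o_P(\Lambda).$$
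Cauchy–Schwarz gives the required bound.

**Bound for the quadratic term.** Its three parts are, in order, $o_P(A+\Lambda)$, $O_P(n^{2/p_i}T^{-2q_i})$ and $o_P(\Lambda)$. The middle one tends to zero because $\nu<p_iq_i$.

**Bound for the noise term.** Put $B=T^{q_i}$ and $\xi'_t=\xi_{t,i}\mathbf 1\{|\xi_{t,i}|\le B\}$. Since $nB^{-p_i}\to0$, w.h.p. $\xi'_t=\xi_{t,i}$ throughout $W$. By (4) and Cauchy–Schwarz, the mean of $\xi'_t$ contributes at most
$$C\big(A\,nB^{2-2p_i}/N_i\big)^{1/2}=o_P(1+A).$$
For the centered part, consider
$$V_t=\sum_{s<j\le t}\frac{h_{j,i}(\xi'_j-\mathbb E\xi'_j)}{N_i(1+A_{j,i})}.$$
This is a martingale because $A_{j,i}$ is predictable. By (4),
$$\mathbb E[V_T^2\mid\mathcal F_s]\le\frac{CB^{2-p_i}}{N_i}\,\mathbb E\Big[\sum_{j\in W}\frac{A_{j,i}-A_{j-1,i}}{(1+A_{j,i})^2}\,\Big|\,\mathcal F_s\Big]\le\frac{CB^{2-p_i}}{N_i}=o_P(1).$$
Doob's inequality gives $\max_t|V_t|=o_P(1)$. By summation by parts, the centered part contributes at most $4(1+A)\max_t|V_t|=o_P(1+A)$.

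Inequality (16) now gives $A=o_P(\Lambda)$. Therefore
$$\frac1n\sum_{t\in W}|h_t|^2\le\frac{A\max_iN_i}n=o_P(1).$$
By bounded convergence, $n^{-1}\sum_{t\in W}\mathbb P(|h_t|>x)\to0$ for every $x>0$. Working backward from $T$, we can partition $[1,T]$ into such windows and a bounded initial segment. This proves (a).

**Part (b).** Equal indices satisfy the right side of (15), and so does $\gamma=1/2$. Hence $p_2<p_1$ and $\gamma<1/2$. By (15), $p_1q_1\le q_2<1$.

The function (14) is even, has bounded Hessian, and has a stationary point at $0$. It satisfies
$$|\partial_1f(x)-x_1|\le9,\qquad|\partial_2f(x)-x_2|\le1,\qquad\partial_if(x)=x_i\quad(i>2).$$
These bounds give Assumptions 1 and 3. We also need two sign conditions:
$$\partial_1f(x)\le0\quad\text{if }x_1\le-9\text{ or }1\le x_1\le3,\tag{17}$$
$$\partial_2f(x)\le-1/4\quad\text{if }x_1\ge1\text{ and }x_2\le1/4.\tag{18}$$
Condition (17) uses $3-8\tanh1+1<0$. For (18), the case $x_2\le-1/2$ is immediate, and the remaining case uses $\tanh(1)\operatorname{sech}^2(1/2)>1/2$.

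We show that, with probability bounded below, the first coordinate ends the window in a prescribed well while the second barely moves.

**Choice of the window.** Let $B=T^{q_1}$ and $n=\lfloor\kappa B^{p_1}\rfloor$, where $\kappa>0$ is chosen below. By Theorem 4.1 and (5), there is $K\ge9$, independent of $\kappa$, such that
$$\mathcal G=\{|\theta_s|\le K,\ \ B/K\le N_1\le KB,\ \ N_2\ge T^{q_2}/K\}\in\mathcal F_s$$
has probability at least $1/2$ for large $T$. By (5), we can choose $\kappa$ so small that
$$\mathbb P\big(\Omega_1(W)>B/(4K)\big)\le1/2,\qquad2K(K+2)\kappa\le1/8.$$
We treat the part of $\mathcal G$ where $\theta_{s,2}\le0$. The other part is identical with all signs reversed, because $f$ is even and Assumption 2 covers both tails.

**The jump event.** For $j\in W$, let $\mathcal J_j$ be the event that
$$\xi_{j,1}<-4K^2B,\qquad\Omega_1((s,j))\le\frac B{4K},\qquad\Omega_1((j,T])\le\frac B{4K}.$$
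These events are disjoint and independent of $\mathcal F_s$. The three conditions defining each one are independent. So for large $T$, their union has probability at least
$$\tfrac14\,nc\,(4K^2B)^{-p_1}\ge c'>0.$$
Work on $\mathcal G\cap\mathcal J_j$. After discarding one event of probability $o(1)$, we may assume (7), $\delta_T\le1/2$, and
$$(1+2\Omega_2(W))/N_2\le1/8.$$
The last condition holds w.h.p. because $n^{1/p_2}=o(T^{q_2})$.

**The second coordinate.** As long as $|\theta_{t,2}|\le K+1$, we have $|\partial_2f|\le K+2$. The total drift in (6) is then at most $2(K+2)n/N_2\le1/8$, since $n\le\kappa T^{q_2}$. The noise contributes at most $1/8$. By induction on $t$, this coordinate moves by at most $1/4$ during $W$. Thus $\theta_{T,2}\le1/4$.

**The first coordinate.** Let $T$ be large. On every interval $I\subseteq W$ that avoids $j$, (7) gives $|\sum_{t\in I}w_{t,1}|\le N_1/2$. The drift part of one step sends a value $z$ of this coordinate to at least $z-2(z+9)_+/N_1$, which is nondecreasing in $z$.

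Let $z_0\in\{-K,3\}$. We claim that if the coordinate is at least $z_0$, it remains at least $z_0-1$ during any following run of steps that avoids $j$. Otherwise, take the first violation and the last earlier time at which the coordinate was at least $z_0$. The drift in the next step leaves it at or above $z_0-1/4$. By (17), all later drifts up to the violation are nonnegative. The noise over this stretch subtracts at most $1/2$, a contradiction.

The claim with $z_0=-K$ gives $\theta_{j-1,1}\ge-K-1$. By (7) with $I=\{j\}$,
$$-w_{j,1}/N_1\ge2K-1\ge K+8.$$
Hence $\theta_{j,1}\ge3$, and the claim with $z_0=3$ gives $\theta_{T,1}\ge2$.

By (18), $|\nabla f(\theta_T)|\ge1/4$. This happens with probability at least $c'/2-o(1)$, which proves (b). ∎

## 6 Discussions

The table evaluates the theorems for $d=2$ and a constant learning rate. We ran no experiments.

| $(p_1,p_2)$ | Strongly convex objectives | All smooth dissipative objectives |
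|---|---|---|
| $(4/3,4/3)$ | exponent $1/16$, the best possible | finds stationary points |
| $(1.5,1.5)$ | exponent $1/18$ | finds stationary points |
| $(1.9,1.9)$ | exponent $9/722$ | finds stationary points |
| $(1.9,1.5)$ | exponent $9/722$ | fails on (14); needs $\gamma>7/54$ |

The second and fourth rows show that lightening one tail can destroy convergence. Also, $\gamma^*<1/2$ always, and $\gamma^*\to1/2$ as $p_{\min}\downarrow1$ with $p_{\max}$ fixed. So $\lambda/\sqrt t$, the schedule in the original nonconvex analysis, is the only one in our range that works for all tail indices.

Our results concern additive i.i.d. noise, fixed dimension and convergence in probability. We do not treat state-dependent noise, and Theorem 5.1 does not cover coordinates of finite variance. For unequal indices, Theorem 4.2 matches Theorem 4.1 when the minimum defining $\rho$ is attained at $p_{\max}$. We do not claim that rate is sharp otherwise.

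## 7 Conclusions

Under power-law noise, the long second-moment memory of AdamE shrinks each coordinate's step size at a rate set by its tail. On strongly convex objectives, this replaces a learning-rate schedule, with best possible exponent $1/16$. On the class of smooth dissipative objectives, it does so exactly when $p_{\max}+2/p_{\min}<3$. Otherwise, the learning rate must decay with an exponent greater than $\gamma^*$.
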